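\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\re}{Re}
\newcommand{\hil}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\on}{^{\otimes n}}
\newcommand{\Rq}{R^{\mathrm b,\mathbf q}}
\newcommand{\RU}{R^{\mathrm b,\mathrm{Um}}}
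\newcommand{\RB}{R^{\mathrm b,\max}}
\newcommand{\az}{\mathsf a}

\title{Strict ordering and second-order asymptotics\\ of barycentric R\'enyi divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barycentric R\'enyi divergences with positive weights $P(x)$, generated by monotone and additive quantum relative entropies, lie between the log-Euclidean and the maximal R\'enyi divergences. We sharpen both comparisons for invertible states, in every finite dimension and for any finite number of variables.

At the upper end, we show that the largest of these divergences equals the maximal R\'enyi divergence only if all the states commute. This proves a conjecture of Mosonyi, Bunth and Vrana, who settled the case of two qubit states.

At the lower end, Mosonyi recently showed that the gap on $n$ copies is $o(n)$. We find its exact leading term when the generators are $\gamma_x$-weighted geometric relative entropies, a family running from the Umegaki ($\gamma_x=0$) to the Belavkin--Staszewski ($\gamma_x=1$) relative entropy. Let $N$ index the states that do not commute with the log-Euclidean mean. If $\gamma_x<1$ for all $x\in N$, the gap is
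\[
\frac32\Big(\sum_{x\in N}P(x)\frac{\gamma_x}{1-\gamma_x}\Big)\log n+O(1).
\]
Otherwise it is $\kappa n^{1/3}+o(n^{1/3})$, where $\kappa>0$ is the value of a classical variational problem. For two variables we compute $\kappa$ in terms of the first zero of the Airy function. It follows that $O(n^{1/3})$ is the optimal bound on the gap over all monotone and additive generators.
\end{abstract}

\section{Introduction}

The multi-variate R\'enyi quantities of probability distributions $(w_x)_{x\in\X}$ appear in the conditions for converting one statistical experiment into another \cite{FFHT}. When the weights $P(x)$ form a probability distribution, they are determined by the relative entropy through
\[
-\log\sum_i\prod_x w_x(i)^{P(x)}=\min_\omega\sum_xP(x)D(\omega\|w_x).
\]
Mosonyi, Bunth and Vrana \cite{MBV} turned the right-hand side into a definition for quantum states $W=(W_x)_{x\in\X}$. Given quantum relative entropies $D^{q_x}$, they considered
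\begin{equation}\label{Rdef}
\Rq(W):=\inf_{\omega\text{ state}}\sum_xP(x)D^{q_x}(\omega\|W_x),
\end{equation}
which, up to normalization, is the \emph{barycentric R\'enyi divergence} of $W$. Quantities of this type give bounds on the error exponents of quantum state exclusion \cite{JMMW}.

If the $D^{q_x}$ are monotone and additive, then
\begin{equation}\label{chain}
\RU(W)\le\Rq(W)\le\RB(W)\le R^{\max}(W).
\end{equation}
Here $\RU$ is generated by the Umegaki relative entropy and is the log-Euclidean R\'enyi divergence, $\RB$ is generated by the Belavkin--Staszewski relative entropy $D^{\max}$, and $R^{\max}$ is the maximal R\'enyi divergence, defined by reverse tests \cite{Matsumoto}.

The barycentric divergences were shown in \cite{MBV} to be new by proving strict inequalities in \eqref{chain} for two non-commuting invertible states. The first inequality is strict if the generators are lower semi-continuous and one of them is strictly larger than the Umegaki relative entropy. The last one was proved to be strict in dimension two, and conjectured to be so in all dimensions \cite[Section VI\,D]{MBV}.

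The behaviour on tensor powers $W\on=(W_x\on)_x$ was also left open in \cite{MBV}. Mosonyi \cite[Theorem I.1]{Mosonyi} has since determined it to first order: for invertible states and monotone generators,
\begin{equation}\label{Edef}
E_n:=\Rq(W\on)-n\RU(W)
\end{equation}
is $o(n)$. He deduced that weak additivity fails when at least two generators are strictly larger than the Umegaki relative entropy, under the further hypotheses of \cite[Theorem I.2]{Mosonyi}. Thus the separation found in \cite{MBV} is invisible at order $n$. We determine the order at which it survives.

Our main result concerns the $\gamma$-weighted geometric relative entropies $D^\gamma$ of \cite{MBV}, with $D^0$ the Umegaki relative entropy and $D^1=D^{\max}$. Let the $W_x$ be invertible, let $P$ be strictly positive, and let $D^{q_x}=D^{\gamma_x}$. Write $N$ for the set of $x$ such that $W_x$ does not commute with the normalized log-Euclidean mean $\tau$. Theorems \ref{thm:cube} and \ref{thm:log} state that
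\[
E_n=\begin{cases}
\displaystyle\frac32\Big(\sum_{x\in N}P(x)\frac{\gamma_x}{1-\gamma_x}\Big)\log n+O(1),&\gamma_x<1\text{ for all }x\in N,\\[3ex]
\kappa\,n^{1/3}+o(n^{1/3}),&\text{otherwise},
\end{cases}
\]
with $\kappa\in(0,\infty)$ given in Definition \ref{def:kappa}. For instance, for non-commuting invertible states $\rho,\sigma$ and $\alpha\in(0,1)$, the barycentric R\'enyi $\alpha$-divergence generated by $D^{\max}$ satisfies
\[
D_\alpha^{\mathrm b,\max}(\rho\on\|\sigma\on)
=nD_{\alpha,+\infty}(\rho\|\sigma)+\az\Big(\frac{2\alpha^2J_\alpha}{1-\alpha}\Big)^{1/3}n^{1/3}+o(n^{1/3}).
\]
Here $D_{\alpha,+\infty}$ is the log-Euclidean R\'enyi $\alpha$-divergence, $-\az=-2.3381\ldots$ is the largest zero of the Airy function, and $J_\alpha$ is the squared Kubo--Mori norm of $i[\log\rho-\log\sigma,\tau]$.

Section \ref{sec:prelim} fixes the notation. In Section \ref{sec:strict} we find the equality cases of the two outer inequalities in \eqref{chain}. In particular, Theorem \ref{thm:max} proves the conjecture above, for any finite number of states.

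In Section \ref{sec:flow} we bound $D^\gamma(\omega\|\sigma)-D^0(\omega\|\sigma)$ in terms of the distinguishability of $\omega$ from $\sigma^{is}\omega\sigma^{-is}$. The lower bounds add remainder terms to trace inequalities of Hiai and Petz \cite{HP91,HP93}. Their method, differentiating Hirschman's inequality \cite{Hirschman} at the boundary, comes from \cite{JRSWW,SBT}. Complex interpolation has been applied to geometric means and additive divergences in, e.g., \cite{Chayes,Roy}.

In Section \ref{sec:powers} we use these bounds to reduce the asymptotics of $E_n$ to classical problems, and we treat general generators and non-invertible states. The two-variable constant is computed in Appendix \ref{app:airy}. The eigenvalue problem that arises there is familiar from time--energy uncertainty relations \cite{BF,KRSW}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Relative entropies and R\'enyi divergences}

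All quantum systems are finite-dimensional and logarithms are natural. We write $\|\cdot\|_p$ for the Schatten norms, $|\cdot|$ for Euclidean norms (including the Hilbert--Schmidt norm), and $H$ for the von Neumann and Shannon entropies. The letter $D$ denotes both the Umegaki relative entropy $\Tr\omega(\log\omega-\log\sigma)$ and the relative entropy of probability measures.

A \emph{quantum relative entropy} $D^q$ is an isometrically invariant function of pairs of states that agrees with $D$ on commuting pairs. It is \emph{monotone} if it does not increase under channels, and \emph{additive} if it is additive on tensor products. For $\omega,\sigma>0$ and $\gamma\in(0,1)$, let
\[
\sigma\#_\gamma\omega:=\omega^{1/2}(\omega^{-1/2}\sigma\omega^{-1/2})^{1-\gamma}\omega^{1/2}
\]
be the weighted geometric mean. It is monotone in both arguments and extends to singular arguments by decreasing limits \cite{KA}. Put $D^0:=D$ and
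\[
D^\gamma(\omega\|\sigma):=\frac{D(\omega\|\sigma\#_\gamma\omega)}{1-\gamma},\qquad
D^1(\omega\|\sigma):=D^{\max}(\omega\|\sigma):=\Tr\omega\log(\omega^{1/2}\sigma^{-1}\omega^{1/2}),
\]
with value $+\infty$ unless the support of $\omega$ lies in that of $\sigma$.

We use the following facts from \cite[Sections III\,C and IV]{MBV}. Each $D^\gamma$, $\gamma\in[0,1]$, is a monotone, additive and jointly convex quantum relative entropy. Every monotone and additive $D^q$ satisfies $D\le D^q\le D^{\max}$. Hence, for states with $\sigma$ invertible,
\begin{equation}\label{basic}
\Delta^q(\omega\|\sigma):=D^q(\omega\|\sigma)-D(\omega\|\sigma)\ge0,\qquad
0\le D^q(\omega\|\sigma)\le\log\|\sigma^{-1}\|_\infty.
\end{equation}

\medskip
\noindent\textbf{Standing assumptions.} The set $\X$ is finite with at least two elements, and $P$ is a strictly positive probability distribution on it. Except in Remark \ref{rem:singular}, the $W_x$ are invertible states on a Hilbert space $\hil$ of dimension $d\ge2$.
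\medskip

Let
\[
\tau:=\frac{\exp\sum_xP(x)\log W_x}{\Tr\exp\sum_xP(x)\log W_x},\qquad
v_x:=i[\log W_x,\tau],\qquad N:=\{x:\ v_x\ne0\}.
\]
Thus $x\in N$ exactly when $W_x$ does not commute with $\tau$. Expanding the logarithms shows that $\RU(W)=-\log\Tr\exp\sum_xP(x)\log W_x$ and
\[
\sum_xP(x)D(\omega\|W_x\on)=n\RU(W)+D(\omega\|\tau\on).
\]
The gap \eqref{Edef} can therefore be written as
\begin{equation}\label{E}
E_n=\inf_\omega\Big\{D(\omega\|\tau\on)+\sum_xP(x)\Delta^{q_x}(\omega\|W_x\on)\Big\}.
\end{equation}
For $D^{q_x}=D^{\gamma_x}$ the expression in braces is finite and convex in $\omega$, so the infimum may be restricted to invertible states.

The maximal R\'enyi divergence is
\begin{equation}\label{Rmax}
R^{\max}(W):=-\log\sup\Big\{\sum_i\prod_xw_x(i)^{P(x)}:\ W_x=\sum_iw_x(i)\eta_i,\ x\in\X\Big\},
\end{equation}
where the supremum runs over finite families of states $\eta_i$ and numbers $w_x(i)\ge0$. For $W=(\rho,\sigma)$ and $P=(\alpha,1-\alpha)$, the four quantities in \eqref{chain}, divided by $1-\alpha$, are denoted by $D_{\alpha,+\infty}$, $D_\alpha^{\mathrm b,\mathbf q}$, $D_\alpha^{\mathrm b,\max}$ and $D_\alpha^{\max}$.

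Let $\T$ be the real space of traceless self-adjoint operators on $\hil$. The Kubo--Mori inner product $\langle\cdot,\cdot\rangle_\tau$ on $\T$ is given, in an eigenbasis of $\tau$ with eigenvalues $\tau_j$, by
\[
\|z\|_\tau^2:=\sum_{j,k}\frac{\log\tau_j-\log\tau_k}{\tau_j-\tau_k}|z_{jk}|^2,
\]
where the quotient is $1/\tau_j$ if $\tau_j=\tau_k$. Taylor expansion and the boundedness of $D(\cdot\|\tau)$ give
\begin{equation}\label{KM}
D(\tau+z\|\tau)=\tfrac12\|z\|_\tau^2+o(|z|^2),\qquad
D(\rho\|\tau)\le C|\rho-\tau|^2\quad\text{for all states }\rho.
\end{equation}
Constants $C,c>0$ may change from line to line and never depend on $n$.

\subsection{Subharmonic functions on a strip}

Let $\mathbb S:=\{z\in\mathbb C:\ 0\le\re z\le1/2\}$. Call $u:\mathbb S\to\bR$ \emph{admissible} if it is bounded, continuous, and subharmonic in the interior. An example is $\log\|A(z)\|$, for any norm and any entire matrix function $A$ whose norm is bounded above and away from zero on $\mathbb S$. For $\theta\in(0,1)$ let
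\[
p_\theta(s):=\frac{\sin\pi\theta}{\cosh2\pi s-\cos\pi\theta},\qquad\text{so that}\quad\int_\bR p_\theta=1-\theta.
\]
These are the Poisson kernels of the strip. Every admissible $u$ satisfies (see \cite{Hirschman,SBT})
\begin{equation}\label{poisson}
u(\tfrac\theta2+it)\le\int_\bR u(is)p_\theta(s-t)\dd s+\int_\bR u(\tfrac12+is)p_{1-\theta}(s-t)\dd s.
\end{equation}
For $s\ne0$ we have
\begin{equation}\label{kernels}
\frac{p_\theta(s)}\theta\le\nu(s):=\frac{\pi}{2\sinh^2\pi s}=\lim_{\theta\searrow0}\frac{p_\theta(s)}\theta,
\qquad
\lim_{\theta\searrow0}\frac{p_{1-\theta}(s)}\theta=\frac\pi{2\cosh^2\pi s}.
\end{equation}
Integrating $\nu(s)=2\pi\sum_{k\ge1}ke^{-2\pi k|s|}$ term by term, and using the partial fraction expansion of $\coth$, we also get
\begin{equation}\label{coth}
\int_\bR(1-\cos st)\nu(s)\dd s=\sum_{k\ge1}\frac{2t^2}{t^2+4\pi^2k^2}=\frac t2\coth\frac t2-1.
\end{equation}

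\section{Strict ordering}\label{sec:strict}

\subsection{Comparison with the log-Euclidean R\'enyi divergence}

The following refines the argument of \cite[Section VI\,B]{MBV}. It needs no semi-continuity assumption.

\begin{prop}\label{prop:lower}
Let all $D^{q_x}$ be monotone and additive. Then $\Rq(W)=\RU(W)$ if and only if $D^{q_x}(\tau\|W_x)=D(\tau\|W_x)$ for every $x$.
\end{prop}

\begin{proof}
For sufficiency, take $\omega=\tau$ in \eqref{E}. Conversely, let $E_1=0$, and choose states $\omega_j$ along which all the terms in \eqref{E} tend to zero. Then $\omega_j\to\tau$ by Pinsker's inequality, and so $D^{q_x}(\omega_j\|W_x)\to D(\tau\|W_x)$.

Fix $x$ and $\ep\in(0,1)$. For large $j$ we can write $\tau=(1-\ep)\omega_j+\ep\chi_j$ with a state $\chi_j$. Tensor the pair $(\omega_j,W_x)$ with the pair
\[
\big((1-\ep)\oplus\ep\chi_j,\ (1-\ep)\oplus\ep W_x\big)\quad\text{on }\mathbb C\oplus\hil,
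\]
whose $D^{\max}$ is $\ep D^{\max}(\chi_j\|W_x)$. Consider the channel that measures the direct summand, outputs the first system if it finds $\mathbb C$, and outputs the second system otherwise. It maps the product pair to $(\tau,W_x)$. Therefore
\[
D^{q_x}(\tau\|W_x)\le D^{q_x}(\omega_j\|W_x)+\ep\log\|W_x^{-1}\|_\infty.
\]
Let $j\to\infty$ and then $\ep\searrow0$.
\end{proof}

\subsection{Comparison with the maximal R\'enyi divergence}

As in \cite[Section VI\,D]{MBV}, we perturb a candidate minimizer in the direction of the identity. Formula \eqref{coth} gives the sign of the resulting derivative in any dimension.

\begin{lemma}\label{lemma:deriv}
For positive definite operators $G,\sigma$ on $\hil$,
\[
\frac{\mathrm d}{\mathrm dt}D^{\max}(G+tI\|\sigma)\Big|_{t=0}\le d+\log\det G-\log\det\sigma,
\]
with equality if and only if $G\sigma=\sigma G$.
\end{lemma}

\begin{proof}
Let $T:=\sigma^{-1/2}G\sigma^{-1/2}$ have spectral decomposition $\sum_j\lambda_j\Pi_j$. Then $D^{\max}(G\|\sigma)=\Tr\sigma T\log T$. With $t_{jk}:=\log(\lambda_j/\lambda_k)$, the divided difference of $\lambda\log\lambda$ at $(\lambda_j,\lambda_k)$ is
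\[
\tfrac12(\log\lambda_j+\log\lambda_k)+\tfrac{t_{jk}}2\coth\tfrac{t_{jk}}2.
\]
The derivative is the sum of these numbers multiplied by $\Tr\sigma\Pi_j\sigma^{-1}\Pi_k$. By \eqref{coth}, it equals
\[
\Tr\log T+d-\int_\bR\Big(\frac{a(s)+a(-s)}2-d\Big)\nu(s)\dd s,
\qquad a(s):=\Tr\sigma T^{is}\sigma^{-1}T^{-is}.
\]
The positive operator $\sigma^{1/2}T^{is}\sigma^{-1}T^{-is}\sigma^{1/2}$ has determinant $1$. Hence $a(s)\ge d$, with equality exactly when $T^{is}$ commutes with $\sigma$. The integral is thus non-negative. It vanishes exactly when $T$, or equivalently $G$, commutes with $\sigma$.
\end{proof}

\begin{thm}\label{thm:max}
For invertible states $W_x$, we have $\RB(W)=R^{\max}(W)$ if and only if the $W_x$ commute with each other. In particular, for non-commuting invertible states $\rho,\sigma$ in any finite dimension,
\[
D_\alpha^{\mathrm b,\max}(\rho\|\sigma)<D_\alpha^{\max}(\rho\|\sigma),\qquad\alpha\in(0,1).
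\]
\end{thm}

\begin{proof}
For commuting states both sides equal the classical value. Assume now that they are equal.

The supremum in \eqref{Rmax} is positive, since the $W_x$ are invertible. It is also attained. Indeed, consider the compact set of points
\[
\Big((r_x\eta)_x,\ \prod_xr_x^{P(x)}\Big),\qquad\eta\text{ a state},\quad r_x\ge0,\quad\sum_xP(x)r_x=1.
\]
Its convex hull is compact, and the supremum is that of the last coordinate over the points of the hull with first coordinate $W$.

Take an optimal decomposition, and put
\[
c_i:=\prod_xw_x(i)^{P(x)},\qquad G:=\sum_ic_i\eta_i,\qquad Q:=\Tr G=e^{-R^{\max}(W)}.
\]
Let $\Lambda:=\sum_xP(x)D^{\max}(\cdot\|W_x)$, a continuous function on positive semi-definite operators. By monotonicity,
\[
\Lambda(G)\le\sum_xP(x)\sum_{i:\,c_i>0}c_i\log\frac{c_i}{w_x(i)}=0.
\]
By assumption $\Lambda(\omega)\ge-\log Q$ for all states $\omega$. Hence, for $t\ge0$,
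\[
\Lambda(t\omega)-t=t\Lambda(\omega)+t\log t-t\ge t\log(t/Q)-t\ge-Q.
\]
It follows that $\Lambda(G)=0$, and that $G$ minimizes $\Lambda-\Tr$ over all positive semi-definite operators.

Whenever $G+tI>0$, Lemma \ref{lemma:deriv} gives
\begin{equation}\label{descent}
\frac{\mathrm d}{\mathrm dt}(\Lambda-\Tr)(G+tI)\le\log\det(G+tI)-\sum_xP(x)\log\det W_x.
\end{equation}
If $G$ were singular, the right-hand side would be negative for all small $t>0$, contradicting minimality. So $G>0$.

From now on $i$ runs over the indices with $c_i>0$. Define
\[
M_i:=c_iG^{-1/2}\eta_iG^{-1/2},\qquad A_x:=G^{-1/2}W_xG^{-1/2},\qquad r_x(i):=w_x(i)/c_i.
\]
Then $\sum_iM_i=I$ and $A_x\ge\sum_ir_x(i)M_i$. Operator monotonicity of the logarithm and the operator Jensen inequality give
\[
\log A_x\ge L_x:=\sum_i(\log r_x(i))M_i,\qquad\text{where}\quad\sum_xP(x)L_x=0.
\]
Since $0=-\Lambda(G)=\sum_xP(x)\Tr G(\log A_x-L_x)$, we must have $\log A_x=L_x$ for all $x$. This has two consequences.

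First, $\sum_xP(x)\Tr\log A_x=0$, so the right-hand side of \eqref{descent} vanishes at $t=0$. The left-hand side vanishes there too, by minimality. The equality case of Lemma \ref{lemma:deriv} shows that $G$ commutes with every $W_x$.

Second, we are in the equality case of the operator Jensen inequality (cf.\ \cite{Petz}). The function $\phi(a,r):=a\log(a/r)-a+r$ is non-negative and vanishes only at $a=r$, while
\[
\sum_i\Tr M_i\,\phi(A_x,r_x(i))=\Tr A_x(\log A_x-L_x)-\Tr\Big(A_x-\sum_ir_x(i)M_i\Big)\le0.
\]
Hence $A_xM_i=r_x(i)M_i$, and so $A_xA_y=\sum_ir_x(i)r_y(i)M_i=A_yA_x$.

Thus $G$ and the $A_x$ form a commuting family, and the $W_x=GA_x$ commute with each other.
\end{proof}

\section{Geometric relative entropies and the modular flow}\label{sec:flow}

In this section $\omega$ and $\sigma$ are invertible states on an arbitrary finite-dimensional space, and $\omega_s:=\sigma^{is}\omega\sigma^{-is}$. Put
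\[
X:=\omega^{1/2}\sigma^{-1}\omega^{1/2},\qquad F(z):=X^{-z}\omega^{1/2}\sigma^{-z}.
\]
Both $F$ and its inverse are entire and bounded on $\mathbb S$, and direct multiplication gives
\begin{equation}\label{F}
F(is)^*F(is)=\omega_s,\qquad F(\tfrac12+is)^*F(\tfrac12+is)=I.
\end{equation}
Note also that $\Delta^1(\omega\|\sigma)=\Tr\omega(\log X+\log\sigma-\log\omega)$.

\begin{prop}\label{prop:BS}
\textup{(i)} Fix a POVM, and let $\lambda_s$ be the distribution of its outcome in the state $\omega_s$. Then
\[
\Delta^1(\omega\|\sigma)\ge\int_\bR D(\lambda_0\|\lambda_s)\nu(s)\dd s.
\]
\textup{(ii)} Suppose that $\omega_s=\int f_s(y)\eta_y\dd y$ for all $s$, with a measurable family of states $\eta_y$ and jointly measurable probability densities $f_s(y)$. Then
\[
\Delta^1(\omega\|\sigma)\le\int_\bR D(f_0\|f_s)\nu(s)\dd s.
\]
\end{prop}

\begin{proof}
Below, $u'(0)$ is the derivative along the real axis. In both parts the functions $r_y$ are smooth, bounded above and away from zero on $\mathbb S$, and have bounded derivatives there, uniformly in $y$. This makes $u$ admissible and justifies differentiation under the integral.

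(i) Write the POVM as $\eta_y\,m(\mathrm dy)$, with states $\eta_y$ and a finite measure $m$. Let
\[
\Phi(z):=\omega^zF(z),\qquad r_y(z):=\|\Phi(z)\eta_y^{1/2}\|_2^2,\qquad
u(z):=\int r_y(0)\log\frac{r_y(z)}{r_y(0)}\,m(\mathrm dy).
\]
By \eqref{F}, $r_y(is)=\Tr\omega_s\eta_y$, so $u(is)=-D(\lambda_0\|\lambda_s)$. On the line $\re z=1/2$ we have $\int r_y(z)\,m(\mathrm dy)=\|\Phi(z)\|_2^2=1$, so $u\le0$ there by Jensen's inequality. Finally, $u(0)=0$ and
\[
u'(0)=2\re\Tr\omega^{1/2}\Phi'(0)=-2\Delta^1(\omega\|\sigma).
\]
Apply \eqref{poisson} with $t=0$, divide by $\theta$, and let $\theta\searrow0$. The claim follows from \eqref{kernels} and Fatou's lemma.

(ii) This time let
\[
K(z):=F(z)^{-1}\omega^{1/2-z},\qquad r_y(z):=\|\eta_y^{1/2}K(z)\|_2^2,\qquad
u(z):=\int f_0(y)\log r_y(z)\dd y.
\]
We have $K(0)=I$, and $K$ is unitary on $\re z=1/2$. Thus $r_y=1$ and $u=0$ at all these points. By \eqref{F},
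\[
\int f_s(y)r_y(is)\dd y=\Tr K(is)^*\omega_sK(is)=\Tr\omega=1,
\]
so the Gibbs variational inequality gives $u(is)\le D(f_0\|f_s)$. Moreover,
\[
u'(0)=2\re\Tr\omega K'(0)=2\Delta^1(\omega\|\sigma).
\]
Conclude as before, now using $p_\theta/\theta\le\nu$.
\end{proof}

For $\gamma\in(0,1)$, the singular kernel $\nu$ is replaced by a multiple of
\[
\beta_\gamma(s):=\frac1\gamma\int_\bR\frac{\pi}{2\cosh^2\pi t}\,p_{1-\gamma}\big(s-(1-\gamma)t\big)\dd t.
\]
This is an even probability density. As a convolution of two bounded, exponentially decaying functions, it satisfies $\beta_\gamma(s)\le Ce^{-c|s|}$.

\begin{prop}\label{prop:gamma}
For every $\gamma\in(0,1)$,
\[
\Delta^\gamma(\omega\|\sigma)\ge-\frac{2\gamma}{1-\gamma}\int_\bR\log\|\omega_s^{1/2}\omega^{1/2}\|_1\,\beta_\gamma(s)\dd s.
\]
\end{prop}

\begin{proof}
Let $\theta:=1-\gamma$ and $G:=\sigma\#_\gamma\omega=\omega^{1/2}X^{-\theta}\omega^{1/2}$. Define
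\[
\Psi(z):=\omega^{\theta z}G^z\sigma^{-\theta z}\omega^{1-z},\qquad u(z):=\log\|\Psi(z)\|_1.
\]
Then $u$ is admissible, $u(is)=0$, $\Tr\Psi(0)=1$, and
\[
\Tr\Psi'(0)=\theta D(\omega\|\sigma)-D(\omega\|G)=-\theta\Delta^\gamma(\omega\|\sigma).
\]

Fix $z=\frac12+it$. The operators $G^z$ and $X^{-\theta z}\omega^{1/2}$ both have absolute value $G^{1/2}$, so $G^z=VX^{-\theta z}\omega^{1/2}$ for a unitary $V$. Hence $u(z)=\tilde u(\theta z)$, where
\[
\tilde u(\zeta):=\log\|\omega^\zeta VF(\zeta)\omega^{1/2}\|_1.
\]
The function $\tilde u$ is admissible. By \eqref{F} and H\"older's inequality, $\tilde u(is)=\log\|\omega_s^{1/2}\omega^{1/2}\|_1\le0$ and $\tilde u(\frac12+is)\le0$. Thus \eqref{poisson} gives
\[
u(\tfrac12+it)\le\int_\bR\log\|\omega_s^{1/2}\omega^{1/2}\|_1\,p_\theta(s-\theta t)\dd s\le0.
\]

A second application of \eqref{poisson} gives
\[
\log|\Tr\Psi(\ep/2)|\le u(\ep/2)\le\int_\bR u(\tfrac12+it)p_{1-\ep}(t)\dd t.
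\]
Divide by $\ep$ and let $\ep\searrow0$. By \eqref{kernels} and Fatou's lemma,
\[
-\frac\theta2\Delta^\gamma(\omega\|\sigma)\le\gamma\int_\bR\log\|\omega_s^{1/2}\omega^{1/2}\|_1\,\beta_\gamma(s)\dd s.\qedhere
\]
\end{proof}

\section{Barycentric R\'enyi divergences of tensor powers}\label{sec:powers}

Unless stated otherwise, in this section $D^{q_x}=D^{\gamma_x}$ with fixed $\gamma_x\in[0,1]$. We write $U_s^x(y):=W_x^{is}yW_x^{-is}$. These maps preserve the Hilbert--Schmidt norm, and the derivative of $U^x_s\tau$ at $s=0$ is $v_x$. The image of a measure or a density under a map $T$ is denoted by $T_*$.

\subsection{A classical variational problem}

\begin{definition}\label{def:kappa}
For a probability measure $\mu$ on a Euclidean space and a vector $v$, let
\[
\I_v(\mu):=\int_\bR D(\mu\|\mu*\delta_{tv})\frac{\mathrm dt}{2\pi t^2},
\]
where $\mu*\delta_{tv}$ is the translate of $\mu$ by $tv$. For $B\subseteq\X$, let
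\begin{equation}\label{kappa}
\kappa(B):=\inf_\mu\Big\{\frac12\int\|z\|_\tau^2\dd\mu(z)+\sum_{x\in B}P(x)\I_{v_x}(\mu)\Big\},
\end{equation}
where $\mu$ runs over the Borel probability measures on $\T$.
\end{definition}

A change of variable shows that $\I_{cv}=|c|\I_v$ for $c\in\bR$. By data processing, $\I_v(\mu*\mu')\le\I_v(\mu)$ for any probability measure $\mu'$.

\begin{lemma}\label{lemma:smooth}
Let $\mu$ be a probability measure with finite second moment on $\bR^l$. Let $k_\ep$ be the probability density proportional to $(1+|z|^2/\ep^2)^{-l-1}$, and let $f:=\mu*k_\ep$. Then:
\begin{enumerate}
\item[(i)] $\I_v(f)\le\I_v(\mu)$, and the second moments of $f$ tend to those of $\mu$ as $\ep\searrow0$;
\item[(ii)] $\log f$ is Lipschitz, and $c(1+|z|^2)^{-l-1}\le f(z)\le C$;
\item[(iii)] for every affine isometry $T$, with $C$ independent of $T$,
\[
D(f\|T_*f)\le C\int\min\{|Tz-z|^2,|Tz-z|^{1/2}\}\dd\mu(z).
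\]
\end{enumerate}
\end{lemma}

\begin{proof}
The density $k_\ep$ is centered and has second moment $O(\ep^2)$, which gives (i). The first two derivatives of $\log k_\ep$ are bounded, and
\begin{equation}\label{peetre}
k_\ep(z)\le(2+2|a|^2/\ep^2)^{l+1}k_\ep(z-a).
\end{equation}
These two facts give (ii).

Taylor's formula and $\int\nabla k_\ep=0$ give $D(k_\ep\|k_\ep(\cdot-a))\le C|a|^2$. By \eqref{peetre}, the same quantity is at most $C|a|^{1/2}$ for $|a|\ge1$. Since $k_\ep$ is radial, $T_*f=\int k_\ep(\cdot-Tz)\dd\mu(z)$. Now (iii) follows from the joint convexity of $D$.
\end{proof}

Recall that $-\az$ is the largest zero of the Airy function $\Ai$.

\begin{lemma}\label{lemma:airy}
For $b>0$, with $\mu$ running over the probability measures on $\bR$,
\[
\inf_\mu\Big\{\frac12\int r^2\dd\mu(r)+b\,\I_1(\mu)\Big\}=2^{-1/3}\az\,b^{2/3}.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:airy}.
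\end{proof}

\begin{cor}\label{cor:kappa}
For every $B\subseteq\X$,
\[
\max_{\|e\|_\tau=1}\Big(\sum_{x\in B}P(x)|\langle e,v_x\rangle_\tau|\Big)^{2/3}
\le\frac{2^{1/3}}{\az}\,\kappa(B)
\le\sum_{x\in B}\big(P(x)\|v_x\|_\tau\big)^{2/3}.
\]
The first inequality is an equality if the $v_x$, $x\in B$, are multiples of one vector. In particular, $\kappa(B)$ is finite, and it is positive exactly when $B\cap N\ne\emptyset$.
\end{cor}

\begin{proof}
For the lower bound, push $\mu$ forward by $z\mapsto\langle e,z\rangle_\tau$, and use data processing and Lemma \ref{lemma:airy}. If all $v_x$, $x\in B$, lie in $\bR e$, this step loses nothing for measures supported in $\bR e$.

For the upper bound, choose for each $x\in B\cap N$ an almost optimal measure for $\kappa(\{x\})$ on the line $\bR v_x$. It may be taken centered, since $\I_v$ is translation invariant. Use the convolution of these measures in \eqref{kappa}.
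\end{proof}

\subsection{Measuring and perturbing states on tensor powers}

Measure each factor of $\hil\on$ with the POVM $d\,|\psi\rangle\langle\psi|\dd\psi$, where $\mathrm d\psi$ is the uniform probability measure on unit vectors. From the outcomes $\psi_1,\ldots,\psi_n$, form the linear estimator (see, e.g., \cite{GKKT})
\[
Y_k:=(d+1)|\psi_k\rangle\langle\psi_k|-I,\qquad\bar Y:=\frac1n\sum_{k=1}^nY_k\in\tau+\T.
\]
On a single system in a state $\rho$ we have $\bE Y_1=\rho$, and always $|Y_k|^2\le2d^2$. The estimator is covariant: conjugating the measured state by $(W_x\on)^{is}$ transforms the law of $\bar Y$ by $U_s^x$.

The next lemma uses the chain rule with successive measurements, in the manner of \cite{BH}.

\begin{lemma}\label{lemma:est}
Measure an invertible state $\omega$ on $\hil\on$ as above. There is a random state $\bar\rho$ on $\hil$, a function of the outcomes, such that
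\[
n\,\bE D(\bar\rho\|\tau)\le D(\omega\|\tau\on),\qquad\bE|\bar Y-\bar\rho|^2\le\frac{2d^2}n.
\]
Consequently, $\bE|\bar Y-\tau|^2\le\frac4n\big(d^2+D(\omega\|\tau\on)\big)$.
\end{lemma}

\begin{proof}
Let $\rho_k$ be the state of the $k$-th system conditioned on $\psi_1,\ldots,\psi_{k-1}$, and let $\bar\rho:=\frac1n\sum_k\rho_k$. Conditional entropy does not decrease when the conditioning system is measured. The chain rule therefore gives $H(\omega)\le\sum_k\bE H(\rho_k)$. As $\bE\rho_k$ is the $k$-th marginal of $\omega$,
\[
D(\omega\|\tau\on)\ge\sum_k\bE D(\rho_k\|\tau)\ge n\,\bE D(\bar\rho\|\tau).
\]
The $Y_k-\rho_k$ are martingale differences with second moments at most $2d^2$, which gives the second bound. The last one follows from these two and Pinsker's inequality $|\bar\rho-\tau|^2\le2D(\bar\rho\|\tau)$.
\end{proof}

For the upper bounds we mix a trial state with a small amount of its pinchings. The spectrum is first rounded, as in \cite{TH}.

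\begin{lemma}\label{lemma:mix}
Fix $c>0$, and let $\omega'\ge e^{-cn}I$ be a state on $\hil\on$. Let $H_x$ be the Shannon entropy of the observable $\lfloor\log W_x\on\rfloor$ in the state $\omega'$. There is a state $\omega$ such that
\begin{align}
D(\omega\|\tau\on)&\le D(\omega'\|\tau\on)+C,\label{mix1}\\
\Delta^{\gamma_x}(\omega\|W_x\on)&\le\Delta^{\gamma_x}(\omega'\|W_x\on)+C&&\text{for all }x,\label{mix2}\\
\Delta^{\gamma_x}(\omega\|W_x\on)&\le\frac{\gamma_x}{1-\gamma_x}(\log n+H_x)+C&&\text{if }\gamma_x<1,\label{mix3}
\end{align}
where $C$ depends only on $W$, $P$, $(\gamma_x)_x$ and $c$.
\end{lemma}

\begin{proof}
Let $\Pi_{x,j}$ be the spectral projections of $\lfloor\log W_x\on\rfloor$, and set
\[
\xi_x:=\sum_j\Pi_{x,j}\omega'\Pi_{x,j},\qquad
\omega:=\Big(1-\frac1n\Big)\omega'+\frac1n\sum_xP(x)\xi_x.
\]
Let $\sigma$ be an invertible state on $\hil$. Convexity and \eqref{basic} give
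\[
D^\gamma(\omega\|\sigma\on)\le D^\gamma(\omega'\|\sigma\on)+\log\|\sigma^{-1}\|_\infty,\qquad\gamma\in[0,1].
\]
The entropy of a mixture of two states exceeds their average entropy by at most $\log2$, so
\[
D(\omega\|\sigma\on)\ge\big(1-\tfrac1n\big)D(\omega'\|\sigma\on)-\log2\ge D(\omega'\|\sigma\on)-\log(2\|\sigma^{-1}\|_\infty).
\]
These two estimates imply \eqref{mix1} and \eqref{mix2}.

Inequality \eqref{mix3} is trivial for $\gamma_x=0$, so let $\gamma:=\gamma_x\in(0,1)$. The operator $\widetilde W:=\exp\lfloor\log W_x\on\rfloor$ commutes with $\xi_x$, and $\widetilde W\le W_x\on\le e\widetilde W$. By monotonicity of the geometric mean,
\[
W_x\on\#_\gamma\omega\ge\widetilde W^{1-\gamma}\big(P(x)\xi_x/n\big)^\gamma.
\]
Taking logarithms, we obtain
\[
\Delta^\gamma(\omega\|W_x\on)\le1+\frac\gamma{1-\gamma}\Big(\log\frac n{P(x)}+D(\omega\|\xi_x)\Big).
\]
Since $\xi_x\ge e^{-cn}I$, convexity gives $D(\omega\|\xi_x)\le D(\omega'\|\xi_x)+c$. Finally, with $t_j:=\Tr\omega'\Pi_{x,j}$,
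\[
D(\omega'\|\xi_x)=H(\xi_x)-H(\omega')
=H_x+\sum_jt_jH\Big(\frac{\sqrt{\omega'}\,\Pi_{x,j}\sqrt{\omega'}}{t_j}\Big)-H(\omega')\le H_x,
\]
by the concavity of the entropy.
\end{proof}

\subsection{The cube-root term}

\begin{thm}\label{thm:cube}
Let the $W_x$ be invertible states, let $D^{q_x}=D^{\gamma_x}$ with $\gamma_x\in[0,1]$, and let $B:=\{x:\ \gamma_x=1\}$. Then
\[
\Rq(W\on)=n\RU(W)+\kappa(B)\,n^{1/3}+o(n^{1/3}).
\]
The constant $\kappa(B)$ is positive if and only if some $W_x$ with $\gamma_x=1$ does not commute with $\tau$.
\end{thm}

\begin{proof}
The last assertion is part of Corollary \ref{cor:kappa}. Put $h:=n^{-1/3}$, so that $hn=h^{-2}$. We must show that $hE_n\to\kappa(B)$.

In the coordinate $z=(y-\tau)/h$ on $\tau+\T$, the map $U^x_{ht}$ becomes the affine isometry
\[
T^x_{h,t}z:=U^x_{ht}z+\frac{U^x_{ht}\tau-\tau}h,
\]
whose inverse is $T^x_{h,-t}$. For fixed $t$ and $h\to0$,
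\begin{equation}\label{T}
T^x_{h,t}z\to z+tv_x\ \text{ locally uniformly in }z,\qquad|T^x_{h,t}z-z|\le C|t|(1+|z|),
\end{equation}
with $C$ independent of $h\le1$, $t$ and $z$. Moreover,
\begin{equation}\label{nuh}
h^2\nu(ht)\le\frac1{2\pi t^2}=\lim_{h\to0}h^2\nu(ht).
\end{equation}

\emph{Upper bound.} Let $\mu$ be a measure on $\T$ with finite objective value in \eqref{kappa}. Let $f=\mu*k_\ep$ be as in Lemma \ref{lemma:smooth}, for the Hilbert--Schmidt norm. For $y\in\tau+\T$, let $\varpi(y)$ be the state closest to $y$ in that norm. The map $\varpi$ is $1$-Lipschitz and commutes with unitary conjugations. Define
\[
\eta_z:=\varpi(\tau+hz)\on,\qquad\omega':=\int_\T f(z)\eta_z\dd z.
\]
For large $n$ we have $\eta_z\ge(\tau/2)\on$ whenever $|z|\le1$, and so $\omega'\ge e^{-cn}I$. By convexity, \eqref{KM} and dominated convergence,
\begin{equation}\label{up1}
hD(\omega'\|\tau\on)\le\int f(z)\,h^{-2}D(\varpi(\tau+hz)\|\tau)\dd z\longrightarrow\frac12\int\|z\|_\tau^2f(z)\dd z.
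\end{equation}

Conjugation by $(W_x\on)^{iht}$ maps $\eta_z$ to $\eta_{T^x_{h,t}z}$. Proposition \ref{prop:BS}(ii), with $s=ht$, therefore gives
\begin{equation}\label{up2}
h\Delta^1(\omega'\|W_x\on)\le\int_\bR D\big(f\|(T^x_{h,t})_*f\big)\,h^2\nu(ht)\dd t\longrightarrow\I_{v_x}(f).
\end{equation}
To justify the limit, fix $t$ first. By \eqref{T} and Lemma \ref{lemma:smooth}(ii), $|\log f(z)-\log f(T^x_{h,-t}z)|\le C|t|(1+|z|)$. Dominated convergence in $z$ shows that the relative entropy in \eqref{up2} tends to $D(f\|f(\cdot-tv_x))$. By \eqref{T} and Lemma \ref{lemma:smooth}(iii), it is also at most $C\min\{t^2,|t|^{1/2}\}$. In view of \eqref{nuh}, dominated convergence in $t$ applies.

Now replace $\omega'$ by the state $\omega$ of Lemma \ref{lemma:mix}. By \eqref{mix1} and \eqref{mix2}, the left-hand sides of \eqref{up1} and, for $x\in B$, of \eqref{up2} increase by at most $Ch$. The observable $\lfloor\log W_x\on\rfloor$ takes $O(n)$ values, so $H_x\le\log n+C$. By \eqref{mix3}, each $x\notin B$ contributes $O(\log n)$ to \eqref{E}. Hence
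\[
\limsup_nhE_n\le\frac12\int\|z\|_\tau^2f(z)\dd z+\sum_{x\in B}P(x)\I_{v_x}(f).
\]
Let $\ep\searrow0$, use Lemma \ref{lemma:smooth}(i), and optimize over $\mu$. This gives $\limsup_nhE_n\le\kappa(B)$.

\emph{Lower bound.} Pass to a subsequence along which $hE_n$ tends to its lower limit, which is finite by the above. Choose invertible states $\omega_n$ attaining \eqref{E} up to an error $1$. Measure $\omega_n$ as in Lemma \ref{lemma:est}, and put
\[
Z_n:=(\bar Y-\tau)/h,\qquad Z_n':=(\bar\rho-\tau)/h.
\]
Then $\bE|Z_n|^2\le4h(d^2+E_n+1)$ is bounded, and $\bE|Z_n-Z_n'|^2\le2d^2h\to0$. Along a further subsequence, the law $\mu_n$ of $Z_n$ and the law of $Z_n'$ converge weakly to the same probability measure $\mu$. By Lemma \ref{lemma:est}, \eqref{KM}, Skorokhod's representation and Fatou's lemma,
\[
\liminf_nhD(\omega_n\|\tau\on)\ge\liminf_n\bE\,h^{-2}D(\tau+hZ_n'\|\tau)\ge\frac12\int\|z\|_\tau^2\dd\mu(z).
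\]

For $x\in B$, the covariance of $\bar Y$ and Proposition \ref{prop:BS}(i) give
\[
h\Delta^1(\omega_n\|W_x\on)\ge\int_\bR D\big(\mu_n\|(T^x_{h,t})_*\mu_n\big)\,h^2\nu(ht)\dd t.
\]
By \eqref{T}, $(T^x_{h,t})_*\mu_n\to\mu*\delta_{tv_x}$ weakly for every $t$. Relative entropy is jointly lower semi-continuous under weak convergence. So, by \eqref{nuh} and Fatou's lemma, the lower limit of the right-hand side is at least $\I_{v_x}(\mu)$. The terms of \eqref{E} with $x\notin B$ are non-negative. Adding up gives $\liminf_nhE_n\ge\kappa(B)$.
\end{proof}

\subsection{The logarithmic term}

The next theorem covers all the cases in which the constant in Theorem \ref{thm:cube} vanishes.

\begin{thm}\label{thm:log}
Let the $W_x$ be invertible states, and let $D^{q_x}=D^{\gamma_x}$ with $\gamma_x\in[0,1]$. Assume that $\gamma_x<1$ for all $x\in N$. Then
\[
\Rq(W\on)=n\RU(W)+\frac32\,m\log n+O(1),\qquad m:=\sum_{x\in N}P(x)\frac{\gamma_x}{1-\gamma_x}.
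\]
If $m=0$, then $\Rq(W\on)=n\RU(W)$ for all $n$.
\end{thm}

\begin{proof}
For the last assertion, take $\omega=\tau\on$ in \eqref{E}.

\emph{Upper bound.} Apply Lemma \ref{lemma:mix} to $\omega'=\tau\on$. In this state $\log W_x\on$ is a sum of $n$ i.i.d.\ bounded random variables, so its integer part has variance $O(n)$. An integer-valued random variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$. Hence $H_x\le\frac12\log n+C$. Use \eqref{mix3} for $x\in N$. For $x\notin N$ use \eqref{mix2} and $\Delta^{\gamma_x}(\tau\on\|W_x\on)=0$. Together with \eqref{mix1}, this gives $E_n\le\frac32m\log n+C$.

\emph{Lower bound.} Let $\omega$ be an invertible state on $\hil\on$, and put $A:=D(\omega\|\tau\on)$. We claim that for $x\in N$,
\begin{equation}\label{claim}
\Delta^{\gamma_x}(\omega\|W_x\on)\ge\frac32\,\frac{\gamma_x}{1-\gamma_x}\log\frac n{1+A}-C,
\end{equation}
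with $C$ independent of $\omega$ and $n$. This suffices, because \eqref{E} then gives
\[
E_n\ge\tfrac32m\log n+\inf_{A\ge0}\big\{A-\tfrac32m\log(1+A)\big\}-C,
\]
and the infimum is finite.

To prove \eqref{claim} we may assume $\gamma_x>0$. Write $U_s:=U_s^x$, $\beta:=\beta_{\gamma_x}$ and $\omega_s:=(W_x\on)^{is}\omega(W_x\on)^{-is}$. Measure $\omega$, and add to $\bar Y$ an independent centered isotropic Gaussian vector in $\T$ of mean square norm $1/n$. The sum has a positive density $f$ on $\tau+\T$. By Lemma \ref{lemma:est},
\begin{equation}\label{ell}
\int|y-\tau|^2f(y)\dd y\le\ell^2:=\frac{4d^2+1+4A}n.
\end{equation}
The noisy estimator is still covariant, and measurement does not decrease fidelity. Therefore
\begin{equation}\label{fid}
\|\omega_s^{1/2}\omega^{1/2}\|_1\le b(s):=\int\sqrt{f(y)f(U_sy)}\dd y.
\end{equation}

We first bound the time that an orbit of $U_s$ spends near $\tau$. Let $\delta(s):=|U_s\tau-\tau|$. Since $v_x\ne0$, there are $s_*,c>0$ with $\delta(s)\ge2c|s|$ for $|s|\le s_*$. Fix $y$ and $j\in\mathbb Z$, and let $s_j$ minimize $|U_sy-\tau|=|y-U_{-s}\tau|$ on the interval $K_j:=[js_*,(j+1)s_*]$. The triangle inequality gives
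\begin{equation}\label{orbit}
|U_sy-\tau|\ge\tfrac12\delta(s-s_j)\ge c|s-s_j|,\qquad s\in K_j.
\end{equation}
Let $g(y):=1+|y-\tau|^2/\ell^2$. Since $\sum_j\sup_{K_j}\beta<\infty$, inequality \eqref{orbit} yields
\begin{equation}\label{sojourn}
\sup_y\int_\bR\frac{\beta(s)}{g(U_sy)}\dd s\le C\ell,\qquad\int_\bR\beta(s)\log\delta(s)\dd s>-\infty,
\end{equation}
where the second bound uses \eqref{orbit} with $y=\tau$.

Next, $\delta(s)\le|y-\tau|+|U_sy-\tau|$ for every $y$. The two terms contribute equally to the integral below, by the substitution $(y,s)\mapsto(U_sy,-s)$. Hence
\begin{align*}
\int\delta(s)b(s)\beta(s)\dd s
&\le2\iint|y-\tau|\sqrt{f(y)f(U_sy)}\,\beta(s)\dd y\dd s\\
&\le2\Big(\iint(fg)(U_sy)\beta(s)\dd y\dd s\Big)^{1/2}
\Big(\iint\frac{|y-\tau|^2f(y)\beta(s)}{g(U_sy)}\dd s\dd y\Big)^{1/2}\\
&\le C\ell^{3/2},
\end{align*}
where the second step is the Cauchy--Schwarz inequality, and the third uses \eqref{ell} and \eqref{sojourn}. By Jensen's inequality and \eqref{sojourn},
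\[
\int\beta\log b\le\log\int\delta\,b\,\beta-\int\beta\log\delta\le\tfrac32\log\ell+C.
\]
Proposition \ref{prop:gamma} and \eqref{fid} now give $\Delta^{\gamma_x}(\omega\|W_x\on)\ge\frac32\frac{\gamma_x}{1-\gamma_x}\log\ell^{-2}-C$, which implies \eqref{claim}.
\end{proof}

\subsection{Consequences}

\begin{cor}\label{cor:two}
Let $\rho,\sigma$ be non-commuting invertible states and $\alpha\in(0,1)$. Let $D^{q_0}=D^{\gamma_0}$ and $D^{q_1}=D^{\gamma_1}$, and let $k$ be the number of indices with $\gamma_x=1$. In an eigenbasis of the state $\tau\propto e^{\alpha\log\rho+(1-\alpha)\log\sigma}$, put
\[
J_\alpha:=\sum_{j,l}(\tau_j-\tau_l)(\log\tau_j-\log\tau_l)\,|(\log\rho-\log\sigma)_{jl}|^2.
\]
Then $J_\alpha>0$, and $D_\alpha^{\mathrm b,\mathbf q}(\rho\on\|\sigma\on)-nD_{\alpha,+\infty}(\rho\|\sigma)$ equals
\[
\begin{cases}
\displaystyle\frac32\Big(\frac\alpha{1-\alpha}\,\frac{\gamma_0}{1-\gamma_0}+\frac{\gamma_1}{1-\gamma_1}\Big)\log n+O(1),&k=0,\\[2.5ex]
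\displaystyle\az\Big(\frac{k^2\alpha^2J_\alpha}{2(1-\alpha)}\Big)^{1/3}n^{1/3}+o(n^{1/3}),&k=1,2.
\end{cases}
\]
\end{cor}

\begin{proof}
Let $v:=i[\log\rho-\log\sigma,\tau]$. Then $\|v\|_\tau^2=J_\alpha$, $v_0=(1-\alpha)v$ and $v_1=-\alpha v$. Since $[\log\rho-\log\sigma,\log\tau]=[\log\rho,\log\sigma]\ne0$, we have $v\ne0$ and $N=\{0,1\}$. Corollary \ref{cor:kappa} gives
\[
\kappa(B)=2^{-1/3}\az\big(k\alpha(1-\alpha)\sqrt{J_\alpha}\big)^{2/3}.
\]
Apply Theorems \ref{thm:cube} and \ref{thm:log}, and divide by $1-\alpha$.
\end{proof}

\begin{cor}\label{cor:general}
Let the $D^{q_x}$ be arbitrary monotone and additive quantum relative entropies.
\begin{enumerate}
\item[(i)] For invertible states $W_x$,
\[
0\le\Rq(W\on)-n\RU(W)\le\kappa(\X)\,n^{1/3}+o(n^{1/3}).
\]
For each $W$, the constant $\kappa(\X)$ is the smallest one valid for all such generators. It is positive unless every $W_x$ commutes with $\tau$.
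\item[(ii)] We have $\Rq(W\on)=n\Rq(W)$ for all $n$ and all families of invertible states if and only if every $D^{q_x}$ equals the Umegaki relative entropy on all pairs of invertible states.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from \eqref{chain} and Theorem \ref{thm:cube} with all $\gamma_x=1$.

For (ii), additivity of the generators gives $0\le E_n\le nE_1$. By (i), $E_n=nE_1$ holds for all $n$ exactly when $E_1=0$. By Proposition \ref{prop:lower}, this means that $D^{q_x}(\tau\|W_x)=D(\tau\|W_x)$ for all $x$. It remains to note that, for any $y\in\X$, every pair $(\rho,\sigma)$ of invertible states occurs as $(\tau,W_y)$. Indeed, take $W_y:=\sigma$ and
\[
W_x\propto\exp\frac{\log\rho-P(y)\log\sigma}{1-P(y)},\qquad x\ne y.\qedhere
\]
\end{proof}

Part (ii) needs only $E_n=o(n)$, and its proof follows the route to non-additivity taken in \cite{Mosonyi}. It shows that, for additive generators, weak additivity already fails if one of them exceeds the Umegaki relative entropy on one invertible pair.

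\begin{rem}\label{rem:singular}
Theorems \ref{thm:max}, \ref{thm:cube} and \ref{thm:log} also settle the case of non-invertible states. Let $S$ be the projection onto the intersection of the supports of the $W_x$. If $S=0$, all the quantities in \eqref{chain} are infinite. Otherwise, define positive definite operators on $S\hil$ by
\[
\widehat W_x:=\begin{cases}(SW_x^{-1}S)^{-1},&\gamma_x>0,\\ \exp(S(\log W_x)S),&\gamma_x=0,\end{cases}
\]
with inverses and logarithms taken on supports. Only states $\omega$ supported in $(S\hil)\on$ contribute to $\Rq(W\on)$, and for these
\[
D^{\gamma_x}(\omega\|W_x\on)=D^{\gamma_x}(\omega\|\widehat W_x\on).
\]
This is immediate for $\gamma_x\in\{0,1\}$. For $\gamma_x\in(0,1)$ it holds because $\sigma\#_\gamma\omega$ depends on $\sigma$ only through its absolutely continuous part with respect to $\omega$; see \cite[Lemma III.4]{Mosonyi}. Rescaling the inputs shifts all the quantities in \eqref{chain} by the same constant, and leaves $\tau$ and $v_x$ unchanged. Thus the expansions in Theorems \ref{thm:cube} and \ref{thm:log} hold with their right-hand sides evaluated at $\widehat W$.

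Now take all $\gamma_x=1$. The supremum in \eqref{Rmax} is unchanged if the constraints are relaxed to $\sum_iw_x(i)\eta_i\le W_x$, since the remainders can be added as terms contributing zero. Only $\eta_i$ supported in $S\hil$ contribute, and a positive operator supported there is below $W_x$ exactly when it is below $\widehat W_x$. Hence $R^{\max}(W)=R^{\max}(\widehat W)$. So, for $S\ne0$, $\RB(W)=R^{\max}(W)$ if and only if the $\widehat W_x$ commute with each other.
\end{rem}

\section{Conclusion and outlook}

For positive weights and invertible states, we have characterized when a barycentric R\'enyi divergence with monotone and additive generators meets the log-Euclidean one, and shown that it stays below the maximal one unless the states commute. For the geometric relative entropies we have also found the leading term of the gap on tensor powers. Since the $W_x$ need not be distinct, these asymptotics also cover finite convex combinations of the $D^\gamma$, by repeating variables.

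Several questions remain. We have no closed form for $\kappa(B)$ when the $v_x$, $x\in B$, are in general position, and no rate for the remainder in Theorem \ref{thm:cube}. For generators outside the geometric family, Corollary \ref{cor:general} only bounds the gap. Signed weights, including the range $\alpha>1$, are not treated here: the terms in \eqref{E} then have different signs, and our arguments do not apply.

\appendix
\section{Proof of Lemma \ref{lemma:airy}}\label{app:airy}

The operator $-\frac12\frac{\mathrm d^2}{\mathrm d\xi^2}+b\xi$ on $(0,\infty)$, with Dirichlet condition at $0$, has ground state $\Ai((2b)^{1/3}\xi-\az)$. Consequently,
\begin{equation}\label{ground}
\min\Big\{\int_0^\infty\big(\tfrac12|\psi'|^2+b\xi|\psi|^2\big)\dd\xi:\ \psi\in H_0^1(0,\infty),\ \|\psi\|_{L^2}=1\Big\}=2^{-1/3}\az\,b^{2/3}.
\end{equation}
For $\psi\in L^2(0,\infty)$, put $g(\zeta):=(2\pi)^{-1/2}\int_0^\infty\psi(\xi)e^{i\xi\zeta}\dd\xi$. By the Paley--Wiener theorem, these functions form the Hardy space $H^2$ of the upper half-plane. Plancherel's theorem gives
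\begin{equation}\label{planch}
\int_\bR|g(r+iy)|^2\dd r=\int_0^\infty e^{-2y\xi}|\psi|^2\dd\xi,\qquad
\int_\bR r^2|g(r)|^2\dd r=\int_0^\infty|\psi'|^2\dd\xi.
\end{equation}
The second identity holds for $\psi\in H_0^1(0,\infty)$, and its left-hand side is finite exactly for such $\psi$. Let $\mathsf P_y(t):=y/(\pi(t^2+y^2))$, and write $f_t:=f(\cdot-t)$.

\emph{Lower bound.} By Lemma \ref{lemma:smooth}, it suffices to consider densities $f$ with finite second moment and $c(1+r^2)^{-2}\le f(r)\le C$. For such an $f$ there is an outer function $g\in H^2$ \cite[Chapter II]{Garnett} with
\[
|g|^2=f\ \text{ a.e.\ on }\bR,\qquad\log|g(r+iy)|^2=(\mathsf P_y*\log f)(r).
\]
The corresponding $\psi$ lies in $H_0^1(0,\infty)$ and has $\|\psi\|_{L^2}=1$. By \eqref{planch} and $e^u\ge1+u$,
\[
\int_0^\infty e^{-2y\xi}|\psi|^2\dd\xi=\int f\,e^{\mathsf P_y*\log f-\log f}
\ge1-\int D(f\|f_t)\mathsf P_y(t)\dd t\ge1-2y\,\I_1(f).
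\]
Fubini's theorem applies here because $|\log f|$ grows at most logarithmically. Letting $y\searrow0$ gives $\int\xi|\psi|^2\le\I_1(f)$. The lower bound now follows from \eqref{ground} and \eqref{planch}.

\emph{Upper bound.} Let $\psi_1$ be the minimizer in \eqref{ground}, let $\psi_2(\xi):=2\xi e^{-\xi}$, and let $g_1,g_2$ be their transforms. Then $|g_2(\zeta)|$ is a positive multiple of $|\zeta+i|^{-2}$. Since $\psi_j(0)=0$, two integrations by parts give $|g_j|+|g_j'|\le C|\zeta+i|^{-2}$ on the closed upper half-plane. For $\ep\in(0,1)$, put
\[
\varphi:=(1-\ep)|g_1|^2+\ep|g_2|^2,\qquad f:=\varphi|_\bR.
\]
Then $f$ is a probability density, and $\log\varphi$ is subharmonic with bounded gradient.

The function $\log\varphi+4\log|\zeta+i|$ is bounded and subharmonic, and $\log|\zeta+i|$ is the Poisson integral of its boundary values. Hence $\log\varphi(r+iy)\le(\mathsf P_y*\log f)(r)$, and so
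\[
\int_\bR\frac{D(f\|f_t)}{2\pi(t^2+y^2)}\dd t\le\frac1{2y}\int_\bR\varphi(r)\log\frac{\varphi(r)}{\varphi(r+iy)}\dd r.
\]
Let $y\searrow0$, using monotone convergence on the left and dominated convergence on the right. By \eqref{planch},
\[
\I_1(f)\le-\frac12\int_\bR\partial_y\varphi(r+iy)\big|_{y=0}\dd r
=(1-\ep)\int\xi|\psi_1|^2+\ep\int\xi|\psi_2|^2.
\]
Also $\int r^2f=(1-\ep)\int|\psi_1'|^2+\ep\int|\psi_2'|^2$. Letting $\ep\searrow0$ completes the proof.\qed

\end{document}
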